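\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Poisson Group Testing with Adversarial Errors:\\ Sharp Thresholds and a Plateau at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many nonadaptive group tests are needed when the defective set is random and an adversary, who knows both the test matrix and the defectives, may flip up to $v$ test results. The number of defectives among $n$ subjects follows a truncated Poisson law with parameter $\lambda\to\infty$, $\lambda=o(n)$, and $v=v(n)$ is arbitrary. For an explicit function $M$, the best probability of exact identification tends to $0$ below $(1-\epsilon)M(v)$ tests, to exactly $1/2$ between $(1+\epsilon)M(v)$ and $(1-\epsilon)M(2v)$ tests, and to $1$ above $(1+\epsilon)M(2v)$ tests. The lower bounds hold for every matrix, and the upper bounds are attained by an efficient decoder. If the number of defectives, or only its parity, is known, there is a single threshold at $M(v)$. For $v\gg\log n$ one has $M(v)\sim\e\lambda v$, so one bit of side information halves the number of tests. If $v\to\infty$ and a fixed number $\ell$ of subjects may be misclassified, the upper threshold becomes $M(2v/(\ell+1))$, and the value $1/2$ is replaced by the vertex Tur\'an density of the $(\ell+1)$-dimensional cube.
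\end{abstract}

\section{Introduction}

In group testing (GT), one searches a large population for a few defective subjects by testing pools. A pool is positive when it contains a defective~\cite{Dorfman}. In nonadaptive GT, all pools are fixed before any result is seen. The theory and its applications are surveyed in~\cite{DH,AJS}.

Models of GT differ in how they treat the defective set and the errors in the results. Combinatorial GT takes the worst case over both. It leads to error-tolerant disjunct matrices, whose size is essentially quadratic in the number of defectives~\cite{DH}. Probabilistic GT usually takes both to be random. It needs far fewer tests, but its guarantees rely on the errors being independent.

Emad and Milenkovic~\cite{EM} introduced Poisson GT, in which the number of defectives is a truncated Poisson variable with parameter $\lambda=o(n)$. Their treatment of errors lies between the two traditions: the defective set is random, but up to $v$ results may be wrong in arbitrary positions. For $\lambda\to\infty$ they showed that
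\[
\big(2\e\lambda^{2(1+\epsilon)}\log n+4\e v\lambda^{1+\epsilon}\big)(1+o(1))
\]
tests suffice. Their lower bound does not involve $v$. This leaves two questions. What do $v$ errors really cost? And does it matter that the number of defectives is random rather than known?

Here we answer both questions for all $v$, assuming $\lambda\to\infty$ and $\lambda=o(n)$. Call a test \emph{private} to a defective if it contains that defective and no other. We define a function $M(r)$ which is, informally, the number of tests needed to carry enough information about the defective set while giving every defective more than $r$ private tests. Removing a defective changes exactly its private tests, so reliable identification calls for $M(2v)$ tests. However, two sets whose sizes have the same parity differ in at least two subjects. A decoder that bets on the parity therefore needs only $M(v)$ tests, and it wins half of the time. We prove that no matrix and no decoder improves on either strategy.

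A number of earlier papers are close to ours. Without errors, the sharp threshold was found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} and extended to all sparsity levels by Bay, Price and Scarlett~\cite{BPS}. It equals $M(0)$, and it is the same for a known and for a random number of defectives. For independent random errors, sharp thresholds were obtained for particular random designs in~\cite{CS,CHH}, and for constant prevalence in~\cite{HKSZ}. For adversarial errors and a worst-case defective set, Cheraghchi~\cite{Cher} proved trade-offs between the number of errors and the accuracy of reconstruction; see also~\cite{NPR}. In our model, an upper bound of order $\lambda(\log n+v)$ follows from standard random constructions. To our knowledge, neither the sharp thresholds nor the intermediate plateau had been identified.

Our contributions are the following. First, we find the limiting optimal probability of exact identification away from the two thresholds (Theorem~\ref{thm:exact}), and the sharp threshold when the number of defectives is known (Theorem~\ref{thm:side}). Second, we show that $(1+\epsilon)M(r)$ tests suffice to estimate the indicator vector of the defectives with $\ell_1$ error at most $t/(r+1)$ when $t$ results are flipped, for all $t$ up to a small constant fraction of the tests (Theorem~\ref{thm:robust}). Third, for $v\to\infty$, we reduce identification with a fixed number of mistakes to an extremal problem on the hypercube (Theorem~\ref{thm:approx}).

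Several of our tools are borrowed. Correlation inequalities were used for GT lower bounds by M\'ezard and Toninelli~\cite{MT} and Aldridge~\cite{Ald}. The pruning of heavy rows and columns, the spatially coupled matrix, and decoding by a weighted score followed by a clean-up phase come from~\cite{CGHL}. The analysis of the clean-up is in the spirit of expander codes~\cite{SS}. The main new step in the lower bound is Lemma~\ref{lem:cube}. It produces a random cube of defective sets in which every vertex has nearly the prior distribution and adjacent vertices have nearly the same test results.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:exact} treats exact identification, giving the lower bounds first and the construction second. Section~\ref{sec:approx} treats approximate identification, and Section~\ref{sec:disc} summarizes the results. An analytic lemma is proved in the Appendix.

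\section{Problem setup}\label{sec:setup}

Calligraphic letters denote sets and bold letters denote vectors. The symbol $\log$ is the natural logarithm, and
\[
L(u)=-\log(1-u),\qquad h(u)=-u\log u-(1-u)\log(1-u).
\]
Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. The scalar $\epsilon\in(0,1)$ is fixed, and implied constants may depend on it.

There are $n$ subjects, and $\cD$ is the set of defectives. Its size $D$ is Poisson with parameter $\lambda$, conditioned on $D\le n$, and all sets of a given size are equally likely. \emph{Throughout the paper we assume that}
\begin{equation}\label{eq:assume}
\lambda\to\infty,\qquad p:=\lambda/n\to0,
\end{equation}
and we write $\gamma=\log(1/p)$. The total variation distance between the Binomial$(n,p)$ and Poisson$(\lambda)$ laws is at most $p$~\cite{BH}. Hence the model is within $o(1)$ in total variation of the one in which the indicators $X_1,\dots,X_n$ of being defective are i.i.d.\ Bernoulli$(p)$. We use the latter in the proofs and denote its law by $P$. The indicator vector of $\cD$ is $\bx$.

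A test matrix is a binary $m\times n$ matrix. The error-free vector of results $\by(\cD)$ is the Boolean OR of the columns indexed by $\cD$.

\begin{defin}
A matrix and a decoder \emph{succeed} on $\cD$ if the decoder returns $\cD$ on every word within Hamming distance $v$ of $\by(\cD)$. Let $P^*(m,v)$ be the largest probability of success over all decoders and all matrices with at most $m$ rows.
\end{defin}

The other notions of success used below also quantify over all such words. Drawing the matrix at random does not help, because the adversary sees the matrix.

For real $r\ge0$ and $0\le u<1$, put
\begin{equation}\label{eq:phi}
\phi_r(u)=\sup_{0<\sigma<1}\frac{L(\sigma u)}{\log\lambda+rL(\sigma)},
\end{equation}
and for $u>0$ put $\psi_r(u)=\phi_r(u)\log(1/u)$. Let $\mathrm{KL}$ denote the binary relative entropy. For $W\ge r/u$ one has $\sup_\sigma[WL(\sigma u)-rL(\sigma)]=W\,\mathrm{KL}(r/W\|u)$. Therefore $W=1/\phi_r(u)$ is the solution of
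\begin{equation}\label{eq:W}
W\,\mathrm{KL}(r/W\,\|\,u)=\log\lambda,\qquad W>r/u .
\end{equation}
Informally, if each test is negative with probability $u$, then $W$ is the column weight at which all defectives acquire more than $r$ private tests. The threshold function is
\begin{equation}\label{eq:M}
M(r)=\min\left\{(r+1)n,\ \ \lambda\min_{0<u<1}\max\left(\frac{\gamma}{h(u)},\frac1{\psi_r(u)}\right)\right\}.
\end{equation}
We write $\Lambda=\log\lambda+r$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:M}
The following hold.
\begin{enumerate}
\item[(a)] $\Lambda\phi_r(u)=\Phi(u,r/\Lambda)$ for a fixed continuous function $\Phi$ on $[0,1)\times[0,1]$, with $\Phi(u,0)=L(u)$, $\Phi(u,1)=u$ and $u/2\le\Phi(u,\cdot)\le L(u)$. Moreover, $\Lambda\psi_r(u)\le h(u)$.
\item[(b)] $\psi_r$ is concave on $(0,1)$.
\item[(c)] The second term of~\eqref{eq:M} lies between $\lambda\max(\gamma,\Lambda)/\log2$ and $\lambda\max(\gamma,4\Lambda)/\log2$. The minimum over $u$ is attained at a point with $h(u)\ge(\log2)/4$.
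\item[(d)] $M(r)\le M(cr)\le cM(r)$ for $c\ge1$. Multiplying $n$, $\lambda$ and $r$ by factors $1+o(1)$ multiplies $M(r)$ by $1+o(1)$.
\end{enumerate}
\end{lemma}

Two special values follow from the lemma:
\begin{gather}
M(0)=\min\left\{n,\ \max\left(\lambda\log_2\frac n\lambda,\ \frac{\lambda\log\lambda}{\log^22}\right)\right\},\label{eq:M0}\\
M(r)=(1+o(1))\,\e\lambda r\quad\text{if }r/\log n\to\infty.\label{eq:Minf}
\end{gather}

\section{Nonadaptive methods for exact identification}\label{sec:exact}

The main results of this section are the following.

\begin{theorem}\label{thm:exact}
Assume~\eqref{eq:assume}, and let $v=v(n)\ge0$ be any sequence of integers. Then
\[
P^*(m,v)\to
\begin{cases}
0&\text{if } m\le(1-\epsilon)M(v),\\
1/2&\text{if }(1+\epsilon)M(v)\le m\le(1-\epsilon)M(2v),\\
1&\text{if } m\ge(1+\epsilon)M(2v).
\end{cases}
\]
The limits $1/2$ and $1$ are attained by decoders with running time $O(n(\log n+v)\log\lambda)$.
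\end{theorem}

The middle range is empty for some parameters, for instance when $v=0$. When $v/\log n\to\infty$, it extends from $\e\lambda v$ to $2\e\lambda v$, up to the factors $1\pm\epsilon$.

\begin{theorem}\label{thm:side}
Assume~\eqref{eq:assume}, and let $v=v(n)\ge0$ be any sequence of integers.
\begin{enumerate}
\item[(a)] With $(1+\epsilon)M(v)$ tests, a decoder can output one set of even size and one of odd size so that, w.h.p., one of them is $\cD$ whatever the adversary does.
\item[(b)] With at most $(1-\epsilon)M(v)$ tests, even a decoder that is told $D$ and may output a list of $n/\lambda$ sets succeeds with probability $o(1)$.
\item[(c)] Suppose instead that $\cD$ is a uniformly random set of known size $k$, where $k\to\infty$ and $k=o(n)$. Evaluate $M$ at $\lambda=k$. The optimal probability of success tends to $1$ if $m\ge(1+\epsilon)M(v)$, and to $0$ if $m\le(1-\epsilon)M(v)$.
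\end{enumerate}
\end{theorem}

\subsection{Lower bounds on the minimum number of tests}\label{sec:lower}

Consider a scheme that tolerates $v$ errors and uses $m\le(1-\epsilon)M(r)$ tests. Here $r$ is $v$, or $2v$, or, in Section~\ref{sec:approx}, an integer asymptotic to a constant multiple of $v$. Under each of our criteria, success implies that $\cD$ belongs to a list of $\e^{o(\lambda\gamma)}$ sets computed from $\by(\cD)$ and $D$. Since we only bound upper limits of probabilities, we may pass to subsequences freely. We start with the usual counting argument.

\begin{lemma}\label{lem:count}
Suppose that w.h.p.\ $\by(\cD)$ lies in a fixed set of at most $\e^{(1-c)\lambda\gamma}$ words, where $c>0$ is a constant. Then the probability of success is $o(1)$.
\end{lemma}
\begin{proof}
W.h.p.\ $|D-\lambda|\le\lambda^{2/3}$. The lists produced from these words and these values of $D$ contain at most $\e^{(1-c+o(1))\lambda\gamma}$ sets in total. Each set with at least $\lambda-\lambda^{2/3}$ elements has probability at most $\e^{-(1-o(1))\lambda\gamma}$.
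\end{proof}

If $\gamma\ge4\Lambda$, then $2^m\le\e^{(1-\epsilon)\lambda\gamma}$ by Lemma~\ref{lem:M}(c), and Lemma~\ref{lem:count} applies. We may therefore assume that $\gamma<4\Lambda$, so that $m\le6\lambda\Lambda$. We simplify the matrix in two steps.

First, delete the tests with more than $3p^{-1}\log\lambda$ subjects. Each is negative with probability at most $\lambda^{-3}$, so w.h.p.\ at most $b=\lfloor m/\lambda^2\rfloor$ of them are negative. A decoder that treats all of them as positive still tolerates $v-b$ errors, with a loss of $o(1)$ in probability. For large $n$, we have $b=0$ if $r\le\log\lambda$, and $b\le12r/\lambda$ otherwise. Thus $v-b=(1-o(1))v$.

Second, at most $18n/\log\lambda$ subjects now lie in more than $\Lambda\log^2\lambda$ tests. Fix their states so as to maximize the conditional probability of success, and delete them. A decoder for the remaining subjects can OR the columns of the fixed defectives into the received word and then run the old decoder. This operation does not increase the number of errors.

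The two steps leave $p$ unchanged, and they change $n$, $\lambda$, $v$ and $r$ by factors $1+o(1)$. By Lemma~\ref{lem:M}(d), after halving $\epsilon$ we may assume that
\begin{equation}\label{eq:reg}
\begin{gathered}
m\le(1-\epsilon)M(r),\qquad m=O(\lambda\Lambda),\\
\text{all row weights are }O(p^{-1}\log\lambda),\qquad\text{all column weights are }O(\Lambda\log^2\lambda).
\end{gathered}
\end{equation}

Let $N_i$ be the number of tests that contain subject $i$ and no defective other than $i$. This is the number of results that change when the state of $i$ is changed. Define
\[
f_i=\Big(1-\frac{N_i}{r+1}\Big)_+,\qquad\mu=p\sum_i\E f_i .
\]
The function $f_i$ does not depend on $X_i$, is nondecreasing in the other indicators, and is positive exactly when $N_i\le r$.

\begin{lemma}\label{lem:dich}
Assume~\eqref{eq:reg}. After passing to a subsequence, either the hypothesis of Lemma~\ref{lem:count} holds, or
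\begin{equation}\label{eq:mu}
\mu\ge\lambda^{\epsilon/3},\quad\text{and moreover}\quad\mu=\Omega(\lambda)\ \text{ if } r>\log^2\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Discard empty tests. Let $j_i$ be the number of tests consisting of $i$ alone, and let $\alpha n$ be the number of subjects with $j_i>r$. Since $M(r)\le(r+1)n$, we have $\alpha\le1-\epsilon$. Call a test with at least two subjects a \emph{pool}. The number $m'$ of pools satisfies
\[
m'\le(1-\epsilon)M(r)-\alpha(r+1)n\le(1-\epsilon)(1-\alpha)M(r).
\]
A pool $\tau$ is negative with probability $u_\tau=(1-p)^{|\tau|}$. Let $\bar u$ be the average of $u_\tau$ over the pools, with $\bar u=1/2$ if there are none.

\emph{Case 1: $m'\psi_r(\bar u)>(1-\epsilon)(1-\alpha)\lambda$.} Since $M(r)\le\lambda\max(\gamma/h(\bar u),1/\psi_r(\bar u))$, the bound on $m'$ forces $m'h(\bar u)\le(1-\epsilon)\lambda\gamma$. On the other hand, Lemma~\ref{lem:M}(a) gives $m'h(\bar u)\ge\epsilon(1-\epsilon)\lambda\Lambda$. Hence $m'=\Theta(\lambda\Lambda)$ and $m=O(\lambda\gamma)$.

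By the Efron--Stein inequality~\cite{BLM} and the bound on column weights, the number of negative pools has variance $O(\lambda\Lambda^2\log^4\lambda)=o(m'^2)$. So w.h.p.\ this number is $(\bar u+o(1))m'$. By Markov's inequality, w.h.p.\ only $o(m)$ single-subject tests are positive. The number of words with these two properties is at most $\e^{m'h(\bar u)+o(m)}\le\e^{(1-\epsilon+o(1))\lambda\gamma}$, as Lemma~\ref{lem:count} requires.

\emph{Case 2: $m'\psi_r(\bar u)\le(1-\epsilon)(1-\alpha)\lambda$.} Put $s=\max(0,\lfloor r-\sqrt p\,\Lambda\rfloor)$, so that $r-s=o(\Lambda)$. At most $m/(\sqrt p\,\Lambda)=o(n)$ subjects have $j_i>\sqrt p\,\Lambda$. Hence at least $(1-\alpha-o(1))n$ subjects satisfy $j_i+s\le r$.

Let $u'_\tau=(1-p)^{|\tau|-1}$. Uniformly over pools,
\begin{equation}\label{eq:pool}
p|\tau|\,\phi_s(u'_\tau)\le\psi_r(u_\tau)+o(1/\Lambda).
\end{equation}
To see this, let $t=p|\tau|$, so that $t\le\log(1/u_\tau)$ and $u'_\tau\le\e^{-t/2}$. By Lemma~\ref{lem:M}(a), the left side is at most $2tL(\e^{-t/2})/\Lambda$, and $tL(\e^{-t/2})\to0$ as $t\to0$ or $t\to\infty$. For $t$ in a compact subset of $(0,\infty)$, inequality~\eqref{eq:pool} follows from the uniform continuity of $\Phi$ on compact sets, because $u'_\tau-u_\tau\le p$ and $r-s=o(\Lambda)$.

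Summing~\eqref{eq:pool} and using the concavity of $\psi_r$, we obtain
\[
\sum_i\ \sum_{\text{pools }\tau\ni i}\phi_s(u'_\tau)\le(1-\epsilon)(1-\alpha)n+o(n).
\]
The inner sum therefore exceeds $1-\epsilon/2$ for at most $(1-\epsilon/2)(1-\alpha)n+o(n)$ subjects. Since $1-\alpha\ge\epsilon$, at least $\epsilon^2n/3$ subjects satisfy
\begin{equation}\label{eq:weak}
j_i+s\le r,\qquad\sum_{\text{pools }\tau\ni i}\phi_s(u'_\tau)\le1-\epsilon/2 .
\end{equation}

Fix such a subject $i$. For a pool $\tau\ni i$, let $B_\tau$ indicate that $\tau\setminus\{i\}$ has no defective, and let $N=\sum_\tau B_\tau$. Then $\E B_\tau=u'_\tau$, and
\[
f_i\ge\frac{g(N)}{r+1},\qquad\text{where } g(x)=(s+1-x)_+ .
\]

Suppose first that $r>\log^2\lambda$. Then $s=(1-o(1))r$, and taking $\sigma=(\log\lambda)^{-1/2}$ in~\eqref{eq:phi} gives $\phi_s(u)\ge(1-o(1))u/r$, uniformly in $u$. Hence $\E N\le(1-\epsilon/2+o(1))r$ and $\E f_i\ge\epsilon/2-o(1)$. It follows that $\mu=\Omega(\lambda)$.

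Now suppose that $r\le\log^2\lambda$. Let $N^*$ be a sum of \emph{independent} Bernoulli$(u'_\tau)$ variables. Then
\begin{equation}\label{eq:cx}
\E g(N)\ge\E g(N^*).
\end{equation}
This is a known property of associated variables~\cite{DDR}, and it has a short proof. Replace the $B_\tau$ by independent copies one at a time. If $S$ is the sum of the other terms, then $g(S+B_\tau)=g(S)+B_\tau\,(g(S+1)-g(S))$. Condition on the copies already introduced. Since $g$ is convex, both factors of the last product are nonincreasing in the $X_j$. By Harris's inequality~\cite{BLM}, the replacement does not increase the expectation.

We claim that $\E g(N^*)\ge\lambda^{-1+\epsilon/2}/(4r+4)$. If $\E N^*\le s$, this follows from Jensen's inequality. If $s=0$, it follows from
\[
P(N^*=0)=\exp\Big(-\log\lambda\sum_\tau\phi_0(u'_\tau)\Big)
\]
and~\eqref{eq:weak}. Otherwise, choose $\sigma\in(0,1)$ so that the law $\tilde P$ obtained by weighting with $(1-\sigma)^{N^*}$ has mean $s$. Under $\tilde P$, the variable $N^*$ is still a sum of independent Bernoulli variables. When such a sum has an integer mean, the mean is a mode~\cite{Darroch}. Markov's inequality gives $\tilde P(N^*<2s)\ge1/2$, so $\tilde P(N^*=s)\ge1/(4s)$. By~\eqref{eq:phi} and~\eqref{eq:weak},
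\[
P(N^*=s)=\tilde P(N^*=s)\exp\Big(sL(\sigma)-\sum_\tau L(\sigma u'_\tau)\Big)\ge\frac{\lambda^{-1+\epsilon/2}}{4s}.
\]
This proves the claim. Thus $\mu\ge\epsilon^2\lambda^{\epsilon/2}/(12(r+1)^2)\ge\lambda^{\epsilon/3}$ for large $n$.
\end{proof}

From now on we assume~\eqref{eq:reg} and~\eqref{eq:mu}. Define
\[
Z_{\rm in}=\sum_{i\in\cD}f_i,\qquad Z_{\rm out}=\frac p{1-p}\sum_{i\notin\cD}f_i .
\]
Both have mean $\mu$.

\begin{lemma}\label{lem:conc}
Both $Z_{\rm in}/\mu$ and $Z_{\rm out}/\mu$ converge to $1$ in mean square.
\end{lemma}
\begin{proof}
Let $Z=p\sum_if_i$, and let $\nabla_j$ denote the increment of a function when $X_j$ goes from $0$ to $1$. For $j\ne i$, the quantity $(r+1)\nabla_jf_i$ is nonnegative, and it is at most the number of tests that contain $i$, $j$ and no other defective. For distinct defective $j$, these sets of tests are disjoint. Also, $X_j\nabla_jf_i=0$ when $f_i=0$. Since $\Lambda/(r+1)\le\log\lambda$, condition~\eqref{eq:reg} gives
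\[
\nabla_jZ\le A,\qquad\sum_jX_j\nabla_jf_i\le A\cdot1\{f_i>0\},\qquad\text{with } A=O(\log^4\lambda).
\]
Let $\mu^+=p\sum_iP(f_i>0)$. Then $\mu^+\le\min(\lambda,(r+1)\mu)$, and~\eqref{eq:mu} implies $(1+A)^2\mu^+=o(\mu^2)$. By the Efron--Stein inequality,
\[
\operatorname{Var}Z\le\sum_jp\,\E(\nabla_jZ)^2\le A\sum_j\E[X_j\nabla_jZ]\le A^2\mu^+ .
\]
Next, $Z_{\rm in}-Z=\sum_i(X_i-p)f_i$. Expand the square and average each cross term over $X_i$ and $X_j$. Since $\nabla_if_j\le1$, this gives
\[
\E(Z_{\rm in}-Z)^2=p(1-p)\sum_i\E f_i^2+p^2(1-p)^2\sum_{i\ne j}\E[\nabla_jf_i\,\nabla_if_j]\le(1+A)\mu^+ .
\]
Finally, $Z_{\rm out}=(Z-pZ_{\rm in})/(1-p)$.
\end{proof}

\begin{lemma}\label{lem:cube}
For every fixed $d$, one can draw $\cD$ from $P$ together with subjects $i_1,\dots,i_d$ so that:
\begin{enumerate}
\item[(a)] w.h.p.\ the $i_k$ are distinct, lie outside $\cD$, and each belongs to at most $r$ tests that are negative under $\cD$;
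\item[(b)] for every $\mathbf a\in\{0,1\}^d$, the law of $\cD_{\mathbf a}=\cD\cup\{i_k:a_k=1\}$ is within $o(1)$ of $P$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_\cD$ be the distribution on subjects $i\notin\cD$ that is proportional to $f_i(\cD)$. By Lemma~\ref{lem:conc} it is defined w.h.p.; otherwise choose it arbitrarily. Given $\cD$, draw $i_1,\dots,i_d$ independently from $q_\cD$.

Consider the probability measure $\omega(\cD,i)=P(\cD\cup\{i\})f_i(\cD)/\mu$ on pairs with $i\notin\cD$. Under $\omega$, the set $\cD$ has density $Z_{\rm out}/\mu$ with respect to $P$, the conditional law of $i$ is $q_\cD$, and the set $\cD\cup\{i\}$ has density $Z_{\rm in}/\mu$. By Lemma~\ref{lem:conc}, adding one subject drawn from $q_\cD$ therefore changes the law $P$ by $o(1)$.

Suppose that the law of $\cD'=\cD\cup\{i_1,\dots,i_k\}$ is within $o(1)$ of $P$. Then w.h.p.\ both $Z_{\rm out}(\cD)$ and $Z_{\rm out}(\cD')$ equal $(1+o(1))\mu$. Since $f_i(\cD)\le f_i(\cD')$, we then have $q_\cD(i)\le(1+o(1))q_{\cD'}(i)$ for all $i\notin\cD'$. Also, $q_\cD$ gives mass $O(1/\mu)$ to $\{i_1,\dots,i_k\}$. So $q_\cD$ and $q_{\cD'}$ are within $o(1)$ in total variation. Hence $i_{k+1}$ is new w.h.p., and the law of $\cD'\cup\{i_{k+1}\}$ is within $o(1)$ of $P$. Induction and symmetry in $i_1,\dots,i_d$ prove (b). The last assertion of (a) holds because $f_{i_k}(\cD)>0$.
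\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:exact} and~\ref{thm:side}]
Let $\cG$ be the family of sets on which the scheme succeeds. As explained above, we may assume~\eqref{eq:reg} and~\eqref{eq:mu}.

Take $r=2v$, and take $d=1$ in Lemma~\ref{lem:cube}. W.h.p.\ the words $\by(\cD)$ and $\by(\cD\cup\{i_1\})$ differ in at most $2v$ positions, so some word is within distance $v$ of both. At most one of the two sets is then in $\cG$. Hence $2P(\cG)\le1+o(1)$ whenever $m\le(1-\epsilon)M(2v)$.

Now take $r=v$, and consider the list decoder of Theorem~\ref{thm:side}(b). Suppose that $i\notin\cD$, $f_i(\cD)>0$ and $\cD\cup\{i\}\in\cG$. Then $\cD\cup\{i\}$ is on the list produced from the word $\by(\cD)$ and the count $|\cD|+1$. For each $\cD$ there are at most $1/p$ such subjects $i$. Therefore
\[
\E[Z_{\rm in}1_\cG]=\frac p{1-p}\sum_\cD P(\cD)\sum_{i\notin\cD}f_i(\cD)\,1_\cG(\cD\cup\{i\})\le\frac1{1-p}.
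\]
Since $Z_{\rm in}\to\infty$ in probability, $P(\cG)\to0$. This proves Theorem~\ref{thm:side}(b), and with it the first case of Theorem~\ref{thm:exact}.

Finally, take a scheme for exactly $k$ defectives with $m\le(1-\epsilon)M(v)$, and put $s=\lceil k^{2/3}\rceil$. Permute its columns at random. Assign the first $n-2s$ columns to a population with parameter $\lambda=k-s$, and keep the other $2s$ as dummies. W.h.p.\ $0\le k-D\le2s$. A decoder that is told $D$ can OR the first $k-D$ dummy columns into the received word. The resulting set of $k$ columns is uniformly distributed. So for some permutation, this decoder succeeds with at least the original probability, less $o(1)$. By Theorem~\ref{thm:side}(b) and Lemma~\ref{lem:M}(d), that probability is $o(1)$.
\end{proof}

\subsection{Constructive upper bounds on the minimum number of tests}\label{sec:upper}

All our upper bounds follow from one stability guarantee.

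\begin{theorem}\label{thm:robust}
Assume~\eqref{eq:assume}, and let $r=r(n)\ge0$ be an integer. There are a constant $\eta>0$, a random matrix with at most $(1+\epsilon)M(r)$ rows, and a decoder with running time $O(n(\log n+r)\log\lambda)$ with the following property. For each $\cD$ with $|\cD|\le\lambda+\lambda^{2/3}$, with probability $1-o(1)$ over the matrix, uniformly in $\cD$: on every word that differs from $\by(\cD)$ in $t\le\eta M(r)$ positions, the decoder returns $\bz\in[0,1]^n$ with
\begin{equation}\label{eq:robust}
\|\bz-\bx\|_1\le\frac t{r+1}.
\end{equation}
\end{theorem}

If $M(r)=(r+1)n$, test each subject $r+1$ times and let $z_i$ be its fraction of positive results. So suppose that $M(r)$ equals the second term of~\eqref{eq:M}. It is enough to use at most $(1+3\epsilon)M(r)$ rows.

\subsubsection{The test matrix}
Let $u$ attain the minimum in~\eqref{eq:M}. Put $\nu=\log(1/u)$ and $w_0=\nu M(r)/\lambda$. By~\eqref{eq:M} and Lemma~\ref{lem:M}(c), $u$ is bounded away from $0$ and $1$, and
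\[
w_0\phi_r(u)\ge1,\qquad w_0h(u)/\nu\ge\gamma,\qquad w_0=\Theta(\log n+r).
\]
For an integer $K$, let
\[
a_k=L(u^{k/K}),\qquad I_K=\frac1K\sum_{k=1}^Ku^{1-k/K}a_k .
\]
The function $L(s)/s$ is increasing, and $(h(s)/s)'=-L(s)/s^2$. Hence, with $s_1=u^{1/K}$,
\[
I_K\ge\frac u\nu\int_u^{s_1}\frac{L(s)}{s^2}\,ds=\frac1\nu\Big(h(u)-\frac{u\,h(s_1)}{s_1}\Big).
\]
The last term in parentheses tends to $0$ as $K\to\infty$. Let $w$ be the least multiple of $K$ with $w\ge(1+\epsilon)w_0$. We can then fix constants $K$ and $\xi>0$ such that
\begin{equation}\label{eq:info}
wI_K\ge\gamma+4\xi w .
\end{equation}

Let $B=\lceil2K/\epsilon\rceil$. The tests form $B+K-1$ groups, each of size $m_0=\lceil\lambda w/(\nu B)\rceil$. For large $n$, this is at most $(1+3\epsilon)M(r)$ tests. Each subject independently picks a uniformly random \emph{block} $b\in\{1,\dots,B\}$. For each \emph{layer} $k\in\{1,\dots,K\}$, it sends $w/K$ edges to independent uniformly random tests of group $b+k-1$. A subject belongs to the tests that its edges reach. Within a group, later layers come from earlier blocks.

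\subsubsection{The decoder}
Fix a constant $Q>0$ with $1+2\e^{-Q}\le\e^{\xi/2}$, and a small constant $\rho\in(0,1)$ with $\rho(a_1+Q)<\xi$. Lemma~\ref{lem:typ} imposes one more upper bound on $\rho$.

\emph{Phase 1} processes the blocks in increasing order. An edge of layer $k$ scores $-Q$ if its test reads $0$. It scores $0$ if its test reads $1$ and contains an accepted subject of an earlier block. Otherwise it scores $a_k$. A subject is accepted if its total score is at least $\gamma+2\xi w$. Let $\hat\cD$ be the set of accepted subjects.

\emph{Phase 2} repeats the following step $\lceil2\log\lambda\rceil$ times. For every subject $i$, let $c_i$ be the number of tests that contain $i$, read $1$, and contain no member of $\hat\cD\setminus\{i\}$. Let $z_i$ be $(c_i-\rho w)/(r+1)$, clipped to $[0,1]$. Then replace $\hat\cD$ by $\{i:z_i\ge1/2\}$. The output is the last vector $\bz$.

Phase 1 and each step of Phase 2 take time $O(nw)$.

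\subsubsection{Analysis}
The \emph{ideal score} of a subject is its Phase 1 score computed from $\by(\cD)$, with the true defectives of earlier blocks in place of the accepted subjects. The three properties in the next lemma depend only on $\cD$ and the matrix, so the adversary cannot affect them.

\begin{lemma}\label{lem:typ}
If $\rho$ is small enough, there is a constant $\eta_0\in(0,1)$ such that w.h.p.:
\begin{enumerate}
\item[(a)] apart from $o(\lambda)$ subjects, the ideal score is at least $\gamma+3\xi w$ for defectives and at most $\gamma+\xi w$ for nondefectives;
\item[(b)] every defective has at least $r+1+2\rho w$ private tests;
\item[(c)] the edges of every set of $s\le\eta_0\lambda$ subjects reach at least $(1-\rho^2/8)ws$ tests.
\end{enumerate}
\end{lemma}
\begin{proof}
W.h.p.\ each block has at most $(1+o(1))\lambda/B$ defectives, and we condition on such blocks. Each layer of each group then receives at most $(1+o(1))m_0\nu/K$ edges from defectives. By Chebyshev's inequality, the following holds w.h.p.\ for every group and every set of layers: if these layers contain $j$ edges from defectives, then a fraction $\e^{-j/m_0}+o(1)$ of the tests of the group receive none of them.

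(a) Fix a block $b$ and a layer $k$. In group $b+k-1$, let $A$ be the fraction of tests with no defective from an earlier block. Then $A\ge u^{1-k/K}-o(1)$, and the fraction of negative tests is at least $Au^{k/K}-o(1)$.

The edges of a nondefective in block $b$ are independent of the edges of the defectives. For an edge of layer $k$,
\[
\E\,\e^{\text{score}}\le(1-A)+A(1-u^{k/K})\e^{a_k}+\e^{-Q}+o(1)=1+\e^{-Q}+o(1)\le\e^{\xi/2}.
\]
So the ideal score of a nondefective exceeds $\gamma+\xi w$ with probability at most $p\,\e^{-\xi w/2}=o(p)$.

The edges of a defective in block $b$ are independent of those of earlier blocks, and its tests are all positive. Given the earlier blocks, its ideal score is a sum of $w$ independent bounded terms with total mean at least $(I_K-o(1))w$. By~\eqref{eq:info} and Chebyshev's inequality, it falls below $\gamma+3\xi w$ with probability $o(1)$. The expected number of exceptions of either kind is $o(\lambda)$, and Markov's inequality gives (a).

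(b) Take a nearly optimal $\sigma$ in~\eqref{eq:phi} and multiply it by $1-c$, for a small constant $c>0$. This decreases the denominator and multiplies the numerator by $1-O(c)$. We thus obtain $\sigma\le1-c$ with
\[
wL(\sigma u)\ge(1+\epsilon/2)\big(\log\lambda+rL(\sigma)\big),\qquad L(\sigma)\le C\,L(\sigma u),
\]
where the constant $C$ does not depend on $\rho$.

Fix a defective $i$. On the event described at the start of the proof, the other defectives miss at least a fraction $u-o(1)$ of every group. Condition on any placement of their edges with this property. Since $w/m_0=o(1)$, each successive edge of $i$ creates a new private test with probability at least $u-o(1)$. So the number $N$ of private tests of $i$ satisfies $\E(1-\sigma)^N\le\e^{-(1-o(1))wL(\sigma u)}$. For small $\rho$ and large $n$, it follows that
\[
P(N\le r+3\rho w)\le\exp\big(rL(\sigma)-(1-3\rho C-o(1))\,wL(\sigma u)\big)\le\lambda^{-1-\epsilon/4}.
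\]
Since $\rho w\to\infty$, a union bound over the defectives gives (b).

(c) Expose the $ws$ edges of a given set one at a time. Each hits a test already reached with probability at most $ws/m_0\le\eta_0\nu B$. So the set violates (c) with probability at most $2^{ws}(\eta_0\nu B)^{\rho^2ws/8}$. Because $w=\Omega(\log n)$, this is at most $n^{-2s}$ when $\eta_0$ is small. There are at most $n^s$ sets of size $s$, and $\sum_{s\ge1}n^{-s}\to0$.
\end{proof}

The rest of the argument is deterministic.

\begin{lemma}\label{lem:exp}
Assume the property in Lemma~\ref{lem:typ}(c), and let $n$ be large. Let $\cT$ be a set of at most $\rho w\eta_0\lambda/8$ tests, and let $\cF$ be a set of at most $\eta_0\lambda/4$ subjects. Let $d_i$ be the number of edges of $i$ whose test lies in $\cT$ or contains a member of $\cF\setminus\{i\}$. Put $\cU=\{i:d_i>\rho w\}$ and $V=\sum_{i\in\cU}d_i$. Then
\[
V\le|\cT|+\frac\rho4\big(V+\rho w|\cF|\big),\qquad|\cU|\le\frac{4|\cT|}{3\rho w}+\frac{|\cF|}3\le\frac{\eta_0\lambda}4 .
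\]
\end{lemma}
\begin{proof}
Take $\cU'\subseteq\cU$ with $|\cU'|\le\eta_0\lambda/2$, and let $V'=\sum_{i\in\cU'}d_i\ge\rho w|\cU'|$. By the expansion property, at most $\rho^2w|\cU'\cup\cF|/4$ edges of $\cU'\cup\cF$ share their test with another such edge. The other edges counted by $V'$ go to distinct tests of $\cT$. Hence $V'\le|\cT|+\frac\rho4(V'+\rho w|\cF|)$. This implies the stated bound on cardinality for $\cU'$. Thus every subset of $\cU$ of size at most $\eta_0\lambda/2$ has size at most $\eta_0\lambda/4$. Since $\eta_0\lambda\to\infty$, we may take $\cU'=\cU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Assume the properties in Lemma~\ref{lem:typ}, and fix any pattern of $t\le\eta M(r)$ errors. Note that $t/w=O(\eta\lambda)$.

Let $g_b$ be the number of subjects in the first $b$ blocks that Phase 1 misclassifies, with $g_0=0$. For block $b$, let $\cT$ consist of the flipped tests and the tests of the subjects misclassified earlier. Then $|\cT|\le t+wg_{b-1}$. If a subject has at most $\rho w$ edges into $\cT$, its score differs from its ideal score by less than $\xi w$. Lemma~\ref{lem:typ}(a) and Lemma~\ref{lem:exp} with $\cF=\emptyset$ give
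\[
g_b\le g_{b-1}+o(\lambda)+\frac4{3\rho}\Big(\frac tw+g_{b-1}\Big),
\]
provided that $\cT$ is small enough for Lemma~\ref{lem:exp}. There are only $B$ steps, so induction gives $g_b=O(\eta\lambda)+o(\lambda)$, with an implied constant independent of $\eta$. For small $\eta$, the proviso therefore holds at every step, and $g_B\le\eta_0\lambda/4$.

Consider a step of Phase 2. Apply Lemma~\ref{lem:exp} with $\cT$ the set of flipped tests and $\cF=\hat\cD\,\triangle\,\cD$. If $i$ is not defective, every test counted by $c_i$ is flipped or contains a member of $\cD\setminus\hat\cD$. Thus $c_i\le d_i$. If $i$ is defective, every private test not counted by $c_i$ is flipped or contains a member of $\hat\cD\setminus\cD$. Thus $c_i\ge r+1+2\rho w-d_i$. In both cases,
\[
(r+1)|z_i-x_i|\le(d_i-\rho w)_+ .
\]
So the new error set is contained in $\cU$, and Lemma~\ref{lem:exp} applies again at the next step. Since $d_i\le w$, we also get
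\begin{equation}\label{eq:loss}
(r+1)\|\bz-\bx\|_1\le(1-\rho)V .
\end{equation}

Let $V_j$ be the value of $V$ at step $j$, and put $V_0=\rho wg_B\le\rho w\lambda$. The error set entering step $j$ satisfies $\rho w|\cF|\le V_{j-1}$. Therefore $V_j\le t+\frac\rho4(V_j+V_{j-1})$, which yields
\[
V_j\le\frac t{1-\rho/2}+3^{-j}V_0 .
\]
At the last step, the second term is at most $\rho w/\lambda$. If the final $V$ is nonzero, then $V>\rho w$, and so $(1-1/\lambda)V\le t/(1-\rho/2)$. In either case $(1-\rho)V\le t$ for large $n$, and~\eqref{eq:loss} gives~\eqref{eq:robust}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:exact} and~\ref{thm:side}]
By averaging, some fixed matrix satisfies the conclusion of Theorem~\ref{thm:robust} w.h.p.\ over $\cD$. This is true both in the Poisson model and when $|\cD|=k=\lambda$. Since $M(r)\ge\lambda(r+1)$, the theorem covers any number of errors $t=O(r+1)$.

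With $r=2v$, we get $\|\bz-\bx\|_1<1/2$, and rounding $\bz$ gives $\bx$.

With $r=v$, we get $\|\bz-\bx\|_1<1$. Distinct binary vectors of the same parity are at distance at least $2$, so $\bx$ is the unique nearest vector to $\bz$ in its parity class. The nearest vectors in the two classes are the rounding of $\bz$, and the same vector with a coordinate closest to $1/2$ flipped; this is Wagner's rule~\cite{SB}. This proves Theorem~\ref{thm:side}(a) and the upper bound in Theorem~\ref{thm:side}(c). Always returning the even candidate succeeds with probability $P(D\text{ is even})-o(1)=1/2-o(1)$.
\end{proof}

\section{Nonadaptive methods for approximate identification}\label{sec:approx}

Fix an integer $\ell\ge0$. Define $P^*_\ell(m,v)$ in the same way as $P^*(m,v)$, except that the output need only satisfy $|\hat\cD\,\triangle\,\cD|\le\ell$. We show that, with $M(v/R)$ tests, the adversary is in effect allowed to move $\bx$ by $R$ in the $\ell_1$ norm.

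\begin{defin}
A family $\cF\subseteq\{0,1\}^d$ is \emph{$(R,\ell)$-decodable} if, for every $\bz\in[0,1]^d$, some vector of $\{0,1\}^d$ is within Hamming distance $\ell$ of all $\mathbf a\in\cF$ with $\|\mathbf a-\bz\|_1\le R$. Let $\pi_\ell(R)$ be the infimum over $d$ of the largest density $2^{-d}|\cF|$ of such a family.
\end{defin}

\begin{theorem}\label{thm:approx}
Assume~\eqref{eq:assume} and $v\to\infty$, and fix $\ell\ge0$ and $R>0$. If $m\le(1-\epsilon)M(v/R)$, then $\limsup P^*_\ell(m,v)\le\pi_\ell(R)$. If $m\ge(1+\epsilon)M(v/R)$, then $\liminf P^*_\ell(m,v)\ge\pi_\ell(R)$.
\end{theorem}
\begin{proof}
For the first claim, fix $d$ and let $r=\lfloor(v-2^d)/R\rfloor$, so that $M(r)=(1-o(1))M(v/R)$. A Hamming ball of radius $\ell$ has at most $(n+1)^\ell=\e^{o(\lambda\gamma)}$ elements. So the reductions of Section~\ref{sec:lower} apply, and we may use Lemma~\ref{lem:cube}. Let $\cG$ be the family of sets on which the scheme succeeds, and work on the event in Lemma~\ref{lem:cube}(a).

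For nonempty $\mathcal A\subseteq\{1,\dots,d\}$, let $\cT_{\mathcal A}$ be the set of tests that are negative under $\cD$ and contain exactly those $i_k$ with $k\in\mathcal A$. Given $\bz\in[0,1]^d$, start from $\by(\cD)$ and, for each $\mathcal A$, set $\lfloor|\cT_{\mathcal A}|\max_{k\in\mathcal A}z_k\rfloor$ of the results in $\cT_{\mathcal A}$ to $1$. The distance from this word to $\by(\cD_{\mathbf a})$ is at most
\[
\sum_{\mathcal A}\Big(1+|\cT_{\mathcal A}|\sum_{k\in\mathcal A}|z_k-a_k|\Big)\le2^d+r\|\bz-\mathbf a\|_1 .
\]
This is at most $v$ when $\|\bz-\mathbf a\|_1\le R$. Restrict the decoder's output on this word to $i_1,\dots,i_d$. We conclude that $\{\mathbf a:\cD_{\mathbf a}\in\cG\}$ is $(R,\ell)$-decodable. By Lemma~\ref{lem:cube}(b), the expected density of this family is $P(\cG)+o(1)$. Since $d$ is arbitrary, the first claim follows.

For the second claim, Theorem~\ref{thm:robust} with $r=\lceil v/R\rceil$ gives a matrix and a decoder for which, w.h.p., $\|\bz-\bx\|_1\le R$ under every error pattern. Take an $(R,\ell)$-decodable family in $\{0,1\}^n$ of density at least $\pi_\ell(R)$. Its translates modulo $2$ are also decodable. By averaging, one of them has probability at least $\pi_\ell(R)$ under $P$. Decode $\bz$ with respect to that translate.
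\end{proof}

Let $\theta_k$ be the infimum over $d$ of the largest density of a subset of $\{0,1\}^d$ that contains no $k$-dimensional subcube. This is the vertex Tur\'an density of the $k$-cube~\cite{AKS}. Clearly $\theta_k<1$ and $\theta_1=1/2$. It is known that $\theta_2=2/3$~\cite{Kos,JE}, and that $1-\theta_k$ decays exponentially in $k$~\cite{EIL}.

\begin{lemma}\label{lem:pi}
One has
\[
\pi_\ell(R)=
\begin{cases}
1&\text{if }R<(\ell+1)/2,\\
\theta_{\ell+1}&\text{if }(\ell+1)/2\le R<(\ell+2)/2,\\
0&\text{if }R\ge\ell+1.
\end{cases}
\]
\end{lemma}
\begin{proof}
A binary vector within distance $R$ of $\bz$ differs from the rounding of $\bz$ in at most $2R$ coordinates. This proves the first case.

In the second case, we show that $\cF$ is decodable exactly when it contains no $(\ell+1)$-dimensional subcube. The center of such a subcube is within $R$ of all its vertices, and no binary vector is within $\ell$ of all of them. So the condition is necessary.

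Conversely, assume the condition. By symmetry, take $\bz\in[0,1/2]^d$, and call the members of $\cF$ within $R$ of $\bz$ \emph{candidates}. If all candidates have weight at most $\ell$, output the zero vector. Otherwise some candidate $\mathbf a$ has weight exactly $\ell+1$; let $\mathcal A$ be its support. Suppose that a candidate $\mathbf a'$ has $a'_j=1$ for some $j\notin\mathcal A$. Each coordinate of $\mathcal A\cup\{j\}$ then contributes at least $1$ to $\|\mathbf a-\bz\|_1+\|\mathbf a'-\bz\|_1$, which contradicts $2R<\ell+2$. So all candidates lie in the subcube of vectors supported on $\mathcal A$. Some vertex of this subcube is not in $\cF$, and the opposite vertex is within $\ell$ of all the others.

In the third case, take a binary $\bz$. Consider the members of a decodable family $\cF$ on the sphere of radius $\ell+1$ about $\bz$. If there are any, the output for $\bz$ differs from $\bz$ in at most $2\ell+1$ coordinates, and each of these members differs from $\bz$ in at least one of those coordinates. They therefore form a fraction at most $(2\ell+1)(\ell+1)/d$ of the sphere. Averaging over $\bz$ gives the same bound on the density of $\cF$.
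\end{proof}

\begin{corollary}\label{cor:approx}
Assume~\eqref{eq:assume} and $v\to\infty$, and fix $\ell\ge0$. Then
\[
P^*_\ell(m,v)\to
\begin{cases}
0&\text{if }m\le(1-\epsilon)M\big(\tfrac v{\ell+1}\big),\\
\theta_{\ell+1}&\text{if }(1+\epsilon)M\big(\tfrac{2v}{\ell+2}\big)\le m\le(1-\epsilon)M\big(\tfrac{2v}{\ell+1}\big),\\
1&\text{if }m\ge(1+\epsilon)M\big(\tfrac{2v}{\ell+1}\big).
\end{cases}
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:approx} with Lemma~\ref{lem:pi}. To bound $P^*_\ell$ from above, take $R=\ell+1$ and $R=(\ell+1)/2$. To bound it from below, take $R$ slightly less than $(\ell+2)/2$ and $(\ell+1)/2$, and use Lemma~\ref{lem:M}(d).
\end{proof}

\section{Summary of the results and discussion}\label{sec:disc}

Table~\ref{tab} collects the thresholds. By~\eqref{eq:M0}, the case $v=0$ is the known result of~\cite{CGHL,BPS}.\footnote{The lower bound in \cite[Thm.~1]{EM} is stated with $\lambda\log_2n$. The last step of its proof replaces $\log(n/\lambda)$ by $\log n$, which requires $\lambda=n^{o(1)}$. In that range it agrees with~\eqref{eq:M0}.}

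\begin{table}[h]
\centering
\caption{Thresholds for $v$ adversarial errors when $\lambda\to\infty$ and $\lambda=o(n)$, up to factors $1\pm\epsilon$}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Task & Success $\to0$ below & Plateau & Success $\to1$ above\\\hline\hline
Exact (Thm.~\ref{thm:exact}) & $M(v)$ & $1/2$, from $M(v)$ & $M(2v)$\\\hline
Exact, count or parity known (Thm.~\ref{thm:side}) & $M(v)$ & none & $M(v)$\\\hline
List of size between $2$ and $n/\lambda$ (Thm.~\ref{thm:side}) & $M(v)$ & none & $M(v)$\\\hline
$\ell$ mistakes, $\ell$ fixed, $v\to\infty$ (Cor.~\ref{cor:approx}) & $M(\frac v{\ell+1})$ & $\theta_{\ell+1}$, from $M(\frac{2v}{\ell+2})$ & $M(\frac{2v}{\ell+1})$\\\hline
\end{tabular}
\end{table}

In sparse populations, logarithmically many errors are free to first order. Let $\lambda=n^\beta$ with $0<\beta<\log2/(1+\log2)$, and let $a\in(0,1/2)$ solve $\log2-h(a)=\beta/(1-\beta)$. Taking $u=1/2$ in~\eqref{eq:W} and~\eqref{eq:M} shows that $M(2v)=\lambda\log_2(n/\lambda)$ whenever $2v\le a\gamma$.

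At the other extreme, let $v/\log n\to\infty$. The Poisson model then needs $(2\e+o(1))\lambda v$ tests, while a known number of defectives needs only $(\e+o(1))\lambda v$. The two models differ by a factor of two although $D/\lambda\to1$ in probability. Tolerating a single mistake also halves the number of tests. With one mistake allowed, the optimal probability of success tends to $2/3$ when $m/(\e\lambda v)$ tends to a limit in $(2/3,1)$.

Some questions remain. Our proofs need $\lambda\to\infty$, and they do not cover the bounded values of $\lambda$ that are also considered in~\cite{EM}. For $\ell\ge1$ we have not evaluated $\pi_\ell(R)$ in the range $(\ell+2)/2\le R<\ell+1$. The decoder in Theorem~\ref{thm:approx} uses an extremal family and is not claimed to be efficient.

\appendix[Proof of Lemma~\ref{lem:M}]

(a) Put
\[
\Phi(u,t)=\sup_{0<\sigma<1}\frac{L(\sigma u)}{1-t+tL(\sigma)} .
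\]
The denominator is at least $\sigma$, and $L(\sigma u)\le\sigma L(u)$ by convexity. Hence $\Phi\le L(u)$. Taking $\sigma=1/2$ gives $\Phi\ge u/2$. The value at $t=0$ is clear. The value at $t=1$ follows from $L(\sigma u)\le uL(\sigma)$ and the limit $\sigma\to0$.

For $u\le1-c$, each ratio in the supremum is $(1/c)$-Lipschitz in $u$. For fixed $u>0$, the function $1/\Phi(u,\cdot)$ is positive, finite, and an infimum of affine functions. It is therefore concave and upper semicontinuous on $[0,1]$, and hence continuous. So $\Phi$ is continuous.

Finally, $u\log(1/u)\le1-u$ and $(1-u)L(u)\le u$ give
\[
\Lambda\psi_r(u)\le L(u)\log(1/u)\le(1-u)L(u)+u\log(1/u)=h(u).
\]

(b) Write $\phi=\phi_r$. We first show that $(1-u)\phi'(u)$ is nonincreasing. For $r=0$ it is constant. For $r>0$, put $a=r\phi(u)\in(0,u)$ and $x=\log\frac{1-a}{1-u}>0$. Equation~\eqref{eq:W} says that
\[
\log\frac au+\frac{1-a}a\log\frac{1-a}{1-u}
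\]
is constant in $u$. The partial derivatives of this expression in $a$ and $u$ are $-x/a^2$ and $(u-a)/(au(1-u))$. Thus $a$ is a smooth function of $u$. With $q(x)=(1-\e^{-x})/x\le1$,
\[
a'=\frac au\cdot\frac{\e^x-1}x,\qquad(1-u)a'=\frac{a(1-a)}u\,q(x),\qquad x'=\frac{1-aq(x)/u}{1-u}\ge\frac{\e^x-1}u .
\]
We have $(\log q)'(x)=1/(\e^x-1)-1/x<0$. So the logarithmic derivative of $(1-u)a'$ is
\[
\frac{a'}a-\frac1u-\frac{a'}{1-a}+(\log q)'(x)\,x'\le\frac1u\Big(\frac{\e^x-1}x-1\Big)+\Big(\frac1{\e^x-1}-\frac1x\Big)\frac{\e^x-1}u=0 .
\]
Hence $\phi''\le\phi'/(1-u)$. Also, $\phi$ is convex with $\phi(0)=0$, so $0\le\phi\le u\phi'$. Using $\log(1/u)\le(1-u)/u$, we conclude that
\[
\psi_r''=\phi''\log\frac1u-\frac{2\phi'}u+\frac\phi{u^2}\le\frac{\phi-u\phi'}{u^2}\le0 .
\]

(c) By (a), the maximum in~\eqref{eq:M} is at least $\max(\gamma,\Lambda)/h(u)$ for every $u$. At $u=1/2$ it is at most $\max(\gamma,4\Lambda)/\log2$. Both claims follow, using continuity in $u$.

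(d) By~\eqref{eq:phi}, $1/\phi_r(u)$ is nondecreasing and homogeneous of degree one in the pair $(\log\lambda,r)$. The claims follow from this and from $\log\lambda\to\infty$ and $\gamma\to\infty$.\hfill$\square$

\end{document}
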